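# Constant-Memory Lagrangian Control of Energy Storage: A Whole Schedule at the Worst-Case Cost of One Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian policy of Xu, Korpås, Botterud and O'Sullivan finds the first control of a $T$-period storage problem, to $K$ bits of price accuracy, in $O(TK)$ time and constant memory. This paper determines what the remaining controls cost, for one device with convex costs, bounded nonnegative prices and a fixed read-only forecast. All $T$ controls can be listed in the same $O(TK)$ time and constant memory. No deterministic algorithm that learns the costs by evaluating the policy is asymptotically faster. If each control must follow the previous one within $D$ operations, the optimal memory of a deterministic controller is $\Theta(\log T/\log D)$ words, provided that $K\ge3\log T$ and $(K\log T)^2\le D\le T/2$. Finally, if the controller re-optimizes over a sliding window of $H$ periods and $K\ge2\log H$, every deterministic method needs $\Omega(HK)$ policy evaluations per period in the worst case, even with unlimited memory. Restarting the bisection in every period is therefore optimal for a sliding window in this model.

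## I. Introduction

A storage device can be dispatched from a single number, the marginal value of its stored energy. Xu et al. [1] find this value by guessing a price, simulating the device until its state of charge (SoC) leaves the allowed range, and bisecting on the direction of the exit. Their algorithm takes linear time in the horizon and keeps only a few variables.

These bounds describe one decision, whereas a controller must issue a decision in every period. The marginal value may change in every period, and each new search may run to the end of the horizon. Repeated search thus gives only a quadratic bound for the schedule. Work could be shared between searches, but a constant-memory controller appears to have nowhere to keep it. We ask how much work such a controller can share.

Known fast methods use more memory. Cruise et al. [2] build the schedule segment by segment, looking ahead afresh for each segment. Vidal et al. [3] obtain near-linear time for general convex costs by storing partial schedules, and Girard [4] stores exact value functions. The dual problem is total variation minimization on a chain. Hochbaum's threshold method [5], with dyadic thresholds [6] and the clipped recursion used in [7], gives all prices in $O(TK)$ time and linear memory.

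Small-memory results are known for special cases. For lossless quadratic costs without power limits, the problem is a taut-string problem, which Condat [8] solves with constant auxiliary memory in quadratic worst-case time. Barba et al. [9] obtain $O(T^{1+\delta})$ time with $O(\log T)$ words for any fixed $\delta>0$. The one-sided case is the convex hull of sorted points, for which Chan and Chen [10] obtain $O(T\log T)$ expected time with $O(\log T)$ words.

Under the assumptions of Section II, the contributions of this paper are the following.

1. We compute the whole schedule for general convex costs and losses in $O(TK)$ time and $O(1)$ words. This matches a lower bound on policy evaluations that holds for deterministic algorithms with any amount of memory.
2. We determine, up to a constant factor, the memory needed to meet a deadline in every period, in the parameter range given in the abstract.
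3. We show that the algorithm of [1] is worst-case optimal for a sliding window, among deterministic methods based on policy evaluation, once $K\ge2\log H$.

Section II gives the model. Section III states the results and the algorithm, Section IV works through an example, and Section V concludes. The theorems are proved in the Appendix.

## II. Formulation and Preliminaries

### A. Problem Formulation

The problem of [1] minimizes $\sum_{t=1}^T O_t(p_t)+C(e_T)$ without simultaneous charging and discharging, where

1. $p_t\in[-P,P]$ is the energy dispatched in period $t$;
2. $e_t\in[0,E]$ is the SoC, with $e_0$ given;
3. $\eta\in(0,1]$ is the one-way efficiency;
4. $O_t$ and $C$ are convex. We also take them to be nonincreasing, which means that prices are nonnegative.

We work with the SoC increment $u_t=e_t-e_{t-1}$. It lies in $U_t=[-P/\eta,\eta P]$ and determines $p_t=\min\{-u_t/\eta,-\eta u_t\}$. The cost
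$$f_t(u)=O_t(\min\{-u/\eta,-\eta u\})$$
is convex, being a convex nonincreasing function of a concave one.

The terminal cost is treated as an extra period $n=T+1$ that empties the device, with $f_n(u)=C(-u)$ and $U_n=[-E,0]$. Put $E_t=E$ for $t\le T$ and $E_n=0$. The problem becomes
$$\min\sum_{t=1}^n f_t(u_t)\quad\text{s.t.}\quad u_t\in U_t,\quad e_t=e_{t-1}+u_t\in[0,E_t].\tag{1}$$
All slopes of all $f_t$ are assumed to lie in a known range $[L,R]$ with $0\le L<R$.

### B. Karush-Kuhn-Tucker Conditions

A *best response* to the price $x$ is a minimizer of $f_t(u)-xu$ over $U_t$. Fix one best response $r_t(x)$ for each $x\in[L,R]$, with $r_t(L)=\min U_t$ and $r_t(R)=\max U_t$. Every such choice is nondecreasing in $x$. For $t\le T$ and $L<x<R$, one can take the SoC increment produced by the policy of [1].

A feasible schedule is optimal exactly when there are prices $\theta_1,\dots,\theta_n$ such that each $u_t$ is a best response to $\theta_t$ and
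$$\theta_{t+1}<\theta_t\ \Rightarrow\ e_t=0,\qquad \theta_{t+1}>\theta_t\ \Rightarrow\ e_t=E_t.\tag{2}$$
We call such a sequence an *optimal multiplier*. As usual in convex duality, every optimal multiplier satisfies these conditions together with every optimal schedule.

### C. Accuracy and Computational Model

Logarithms have base two. Let $N=2^K$, $\epsilon=(R-L)/N$ and $x_j=L+j\epsilon$ for $j=0,\dots,N$. Accuracy is measured in price, as in [1]. A feasible schedule is *$\epsilon$-accurate* if, for some optimal multiplier $\theta$, each $u_t$ is a best response to a price within $\epsilon$ of $\theta_t$.

The forecast is read-only, and a *policy evaluation* $r_t(x)$ counts as one operation. Controls are written in time order to a write-only output. A *word* holds an energy, a price, or an integer of $O(K+\log T)$ bits. This is the size that bisection already needs for its bracket and time counter.

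Apart from converting $u_t$ to $p_t$ on output, our algorithms only add, subtract and compare energies. The memory bounds therefore also hold in bits, with $O(K+\log T)$ bits per word, when the input energies and responses are fixed-point numbers of that length.

## III. Main Results

We first extend the exit test of [1] to all periods. We then give the main theorem and its algorithm, and afterwards consider deadlines and sliding windows.

### A. Prices from Clipped Simulations

For $j=0,\dots,N$, define *walk $j$* by $w_0(j)=e_0$ and
$$\sigma_t(j)=w_{t-1}(j)+r_t(x_j),\qquad w_t(j)=\max\{0,\min\{E_t,\sigma_t(j)\}\}.$$
This is the clipped recursion of [7], evaluated at one price.

The walk has a *high mark* at $t$ if $\sigma_t(j)>E_t$, and a *low mark* if $\sigma_t(j)<0$. If $\sigma_n(j)=0$, period $n$ is marked high for $j=N$ and low for $j<N$. Thus every walk is marked at $n$, walk $0$ has no high mark, and walk $N$ has no low mark. Since the walks are nondecreasing in $j$:

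**(M)** A high mark of walk $j$ is shared by all higher walks, and a low mark by all lower walks.

Let $\tau_t(j)$ be the first marked period of walk $j$ at or after $t$. Call $j$ *high at $t$* or *low at $t$* according to that mark.

**Proposition 1.** For each $t$ there is a *cell* $q_t\in\{0,\dots,N-1\}$ such that $j$ is low at $t$ exactly when $j\le q_t$. Put $\alpha=\tau_t(q_t)$ and $\beta=\tau_t(q_t+1)$. Then:

(a) $\tau_t(j)\le\max\{\alpha,\beta\}$ for every $j$.

(b) If $q_{t+1}<q_t$, every $j\le q_t$ has a low mark at $t$. If $q_{t+1}>q_t$, every $j>q_t$ has a high mark at $t$.

(c) The cell is constant on $[t,\min\{\alpha,\beta\}]$. On $[t,\max\{\alpha,\beta\}]$ it is nonincreasing if $\alpha\le\beta$, and nondecreasing if $\beta\le\alpha$.

*Proof.* Let $j$ be high at $t$ and let $j'>j$. By (M), walk $j'$ has a high mark at $\tau_t(j)$ and no low mark in $[t,\tau_t(j))$. Hence $j'$ is high at $t$ and $\tau_t(j')\le\tau_t(j)$. Together with the symmetric statement, this gives $q_t$ and (a).

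If $q_{t+1}<q_t$, walk $q_t$ is low at $t$ and high at $t+1$. It therefore has a low mark at $t$, and (M) applies. A rise is symmetric, which proves (b).

For (c), statement (b) shows that the first change of cell must occur at a mark of walk $q_t$ or $q_t+1$. Now let $\alpha\le\beta$. Walk $q_t+1$ is high throughout $[t,\beta]$, so $q_s\le q_t$ there. A rise after a period $s\in[t,\beta)$ would give this walk a mark at $s$, contradicting the definition of $\beta$. The other case is symmetric. ∎

Call a feasible schedule *conforming* if
$$r_t(x_{q_t})\le u_t\le r_t(x_{q_t+1})\quad\text{for all }t\tag{3}$$
and (2) holds with $q$ in place of $\theta$.

A *run* is a maximal interval $(a,b]$ of periods with the same cell. Conformity prescribes the SoC at both ends of a run. It is $0$ where the cell drops, $E$ where it rises, $e_0$ at time $0$, and $0$ at time $n$.

**Proposition 2.** A conforming schedule exists. Every conforming schedule is $\epsilon$-accurate, and its cost exceeds the optimum by at most $\epsilon(2PT/\eta+E)$.

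*Proof.* Consider a run $(a,b]$ with cell $q$. By Proposition 1(b), walks $q$ and $q+1$ both equal the prescribed SoC at $a$. During the run, walk $q$ has no high mark and walk $q+1$ has no low mark, so $\sigma_s(q)\le E_s$ and $\sigma_s(q+1)\ge0$. By induction, the states reachable at $s$ under (3) form the interval $[w_s(q),w_s(q+1)]$. The prescribed SoC at $b$ is an endpoint of this interval, by Proposition 1(b) or because $E_n=0$. Joining the runs gives a conforming schedule.

Next let the number of bits tend to infinity. The walk at a given price does not depend on the grid, so the intervals $[x_{q_t},x_{q_t+1}]$ are nested and shrink to points $\theta_t$. A subsequence of the conforming schedules converges to a feasible schedule, whose increments are best responses to $\theta$ by continuity. If $\theta_t\ne\theta_{t+1}$, the cells are eventually ordered in the same strict way, so the limit satisfies (2). Hence $\theta$ is an optimal multiplier, and $\theta_t\in[x_{q_t},x_{q_t+1}]$ for the original grid. By (3), $u_t$ is a best response to a price in the same interval. This proves accuracy.

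Finally, put $y_t=x_{q_t}$. For any feasible $(u',e')$, the subgradient inequality and summation by parts give
$$\sum_t\big(f_t(u'_t)-f_t(u_t)\big)\ \ge\ \sum_{t<n}(y_t-y_{t+1})(e'_t-e_t)-\epsilon\sum_t|U_t|.$$
Every term of the first sum on the right is nonnegative by (2), and $\sum_t|U_t|\le2PT/\eta+E$. ∎

### B. Main Theorem on Computing the Whole Schedule

**Theorem 3.** Under the assumptions of Section II:

(a) The cells $q_1,\dots,q_n$ and a conforming schedule can be output in time order, deterministically, with $O(TK)$ operations and $O(1)$ words.

(b) Let $[L,R]=[0,1]$ and $K\ge4$. Every deterministic algorithm that accesses the costs through policy evaluations and outputs an $\epsilon$-accurate schedule makes at least $\lfloor T/4\rfloor(K-3)$ evaluations on some instance, whatever its memory.

The proof is in Appendix A. The idea is as follows. Proposition 1 cuts the horizon into blocks on which the price is monotone. Within a block, halving the price range also splits the periods into two intervals, so one level of bisection for all periods costs one scan.

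This recursion would normally store an interval endpoint at each of its $K$ levels. We discard the endpoint and keep only the binary order of magnitude of the interval's length. That is enough to find the endpoint again, at a cost proportional to the length. The orders of magnitude never increase down the recursion, so all of them fit in one word.

### C. Solution Algorithm

Start with $t=1$.

1. Find $q=q_t$ by bisection, together with $\alpha=\tau_t(q)$ and $\beta=\tau_t(q+1)$. The current *block* is $[t,h]$, where $h=\max\{\alpha,\beta\}$.
2. Report cell $q$ on $[t,\min\{\alpha,\beta\}]$.
3. If $\alpha<\beta$, find $q'=q_\beta$ by bisection, set the global variables $(a,b)=(\alpha,\beta)$, and call $\mathrm{Visit}(0,K)$. If $\beta<\alpha$, do the mirror image, exchanging low with high and empty with full, and reversing the price order.
4. If $h<n$, set $t=h+1$ and go to Step 1.

Walks are never replayed from the beginning. By (M), the latest triple $(q,\alpha,\beta)$ gives the restart values
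$$w_\alpha(j)=0\quad(j\le q),\qquad w_\beta(j)=E_\beta\quad(j>q).\tag{4}$$

The procedure $\mathrm{Visit}(i,k)$ handles cells $i,\dots,i+2^k-1$:

1. If $a=b$, return. If $k=0$, report cell $i$ on $(a,b]$, set $a=b$, and return.
2. Push $d=\lceil\log(b-a)\rceil$.
3. Set $b=\mathrm{Scan}(i+2^{k-1},a,b)$ and call $\mathrm{Visit}(i+2^{k-1},k-1)$.
4. Set $b=\mathrm{Scan}(i,a,a+2^d)$ and call $\mathrm{Visit}(i,k-1)$.
5. Pop $d$ and return.

The function $\mathrm{Scan}(j,a,b)$ returns $\alpha$ if $j>q$, and $\beta$ if $j\le q'$. Otherwise it starts walk $j$ from SoC $0$ at time $a$ and returns the last low mark in $(a,\min\{b,\beta\}]$, or $a$ if there is none.

Adjacent reports with equal cells are merged. Each completed run is passed to the procedure of Appendix A.3, which outputs its controls. The complexity bounds have two sources:

1. *Constant space:* the stack takes at most $K+\lceil\log n\rceil$ bits.
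2. *Linear time per bit of accuracy:* the scans at each recursion depth have total length $O(T)$.

### D. Control with a Deadline in Every Period

Theorem 3 spends $O(K)$ operations per control on average, but some controls take much longer. A controller has *delay $D$* if, after a preprocessing phase, it performs at most $D$ operations before its first control and between consecutive controls.

**Theorem 4.** Under the assumptions of Section II:

(a) Let $B\ge2$ be an integer and let $m=\lceil\log_B(T+1)\rceil$. A conforming schedule can be issued with $O(TK)$ preprocessing, delay $O(KBm)$ and $O(m)$ words.

(b) Let $[L,R]=[0,1]$, $T\ge16$ and $K\ge3\log T$. Every deterministic $\epsilon$-accurate controller with integer delay $D\ge1$ must, in the worst case, retain at least
$$\Big\lfloor\frac K3\Big\rfloor\Big\lfloor\frac{\log T}{\log(D+3)}\Big\rfloor$$
bits after preprocessing. This holds even if preprocessing is unlimited and one operation reads an entire cost function. The instances have $O(K)$-bit data.

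The proof is in Appendix B. For large $T$, $K\ge3\log T$ and $(K\log T)^2\le D\le T/2$, the choice $B=\lceil D^{1/3}\rceil$ meets the deadline. The two parts then give the memory requirement $\Theta(\log T/\log D)$ words. At this accuracy, constant memory forces a delay of $T^{\Omega(1)}$.

### E. Control over a Sliding Window

In period $t$, a *sliding-window controller* considers periods $t,\dots,t+H-1$, starting from the current SoC and using a fixed terminal cost. It applies a best response to a price within $\epsilon$ of the first entry of an optimal multiplier for that window. Running the bisection of [1] on each window costs $O(HK)$ per period.

**Theorem 5.** Let $[L,R]=[0,1]$, let $H$ be a sufficiently large multiple of $12$, and let $K\ge2\log H$. Every deterministic sliding-window controller has the following worst-case cost per period, averaged over its first $2H/3$ periods and including preprocessing.

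(a) If it accesses the costs through policy evaluations, it needs $\Omega(HK)$ evaluations, whatever its memory.

(b) If it can read entire cost functions, has $S\ge\log H$ bits of memory including its SoC, and $K=O(\log H)$, it needs $\Omega(H/S)$ operations.

The instances have $\eta=1$ and $E/P=\Theta(H)$. In (b), each cost has an $O(\log H)$-bit description.

The proof is in Appendix C. Over a fixed horizon, the prices of different periods belong to one optimal solution and split the horizon consistently. With a moving end, each window can pose a new root-finding problem involving a constant fraction of its periods. Part (b) shows that, even for explicit costs, bisection is within a factor $O(\log^2H)$ of the best constant-memory controller.

## IV. Numerical Example

The following instance is worked by hand; no timing experiments are reported. Take $T=4$, $\eta=1$, $P=4$, $E=20$, $e_0=0$, $C=0$, $[L,R]=[0,4]$ and $K=2$. For $0<x<4$, let the four responses be $x-3.5$, $x-2$, $x-3$ and $x-0.5$. The table lists the walks and their marks.

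| $j$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| 4 | 4 | 8 | 12 | 16 | high |
| 3 | low | 1 | 1 | 3.5 | high |
| 2 | low | 0 | low | 1.5 | high |
| 1 | low | low | low | 0.5 | high |
| 0 | low | low | low | low | low |
| $q_t$ | 3 | 2 | 2 | 0 | 0 |

There is one block, with $\alpha=1$ and $\beta=5$. The root call pushes $d=2$ and splits the periods at time $3$. Its first child pushes $d=1$, overwrites the endpoint $3$, and later recovers it by scanning two periods.

The output increments are $(0,1,-1,0.5)$. They are best responses to the prices $(3.5,3,2,1)$, each within $\epsilon=1$ of the exact multipliers $(3.5,2.5,2.5,0.5)$.

## V. Conclusion

For a fixed forecast, the time and space bounds that [1] obtains for one control suffice for the whole schedule. A deadline in every period raises the memory requirement to $\Theta(\log T/\log D)$ words in the stated range. A sliding window can prevent any asymptotic sharing of policy evaluations between periods.

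The lower bounds concern deterministic controllers and accuracy in price. They do not apply to controllers that promise only a small cost gap. Negative prices, revised forecasts and coupled devices are not covered.

## References

[1] B. Xu, M. Korpås, A. Botterud, and F. O'Sullivan, "A Lagrangian policy for optimal energy storage control," arXiv:1901.09507, 2019.

[2] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Control of energy storage with market impact: Lagrangian approach and horizons," *Operations Research*, vol. 67, 2019.

[3] T. Vidal, D. Gribel, and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," *INFORMS J. Optimization*, vol. 1, 2019.

[4] R. Girard, "Exact value functions and sensitivities for energy storage by fast Legendre transforms," arXiv:2610.31213, 2026.

[5] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, vol. 48, 2001.

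[6] A. Chambolle and J. Darbon, "On total variation minimization and surface evolution using parametric maximum flows," *Int. J. Computer Vision*, vol. 84, 2009.

[7] V. Kolmogorov, T. Pock, and M. Rolinek, "Total variation on a tree," *SIAM J. Imaging Sciences*, vol. 9, 2016.

[8] L. Condat, "A direct algorithm for 1-D total variation denoising," *IEEE Signal Processing Letters*, vol. 20, 2013.

[9] L. Barba, M. Korman, S. Langerman, K. Sadakane, and R. I. Silveira, "Space-time trade-offs for stack-based algorithms," *Algorithmica*, vol. 72, 2015.

[10] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete & Computational Geometry*, vol. 37, 2007.

[11] P. Elias, "Efficient storage and retrieval by content and address of static files," *J. ACM*, vol. 21, 1974.

[12] D. S. Hirschberg, "A linear space algorithm for computing maximal common subsequences," *Commun. ACM*, vol. 18, 1975.

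[13] D. Coppersmith and M. Jakobsson, "Almost optimal hash sequence traversal," in *Financial Cryptography*, 2002.

[14] P. Beame, "A general sequential time-space tradeoff for finding unique elements," *SIAM J. Computing*, vol. 20, 1991.

[15] P. Beame, R. Clifford, and W. Machmouchi, "Element distinctness, frequency moments, and sliding windows," in *Proc. IEEE FOCS*, 2013.

## Appendix

All lower-bound instances have $\eta=1$, and their costs are specified by *response curves*. Given a nondecreasing $g:(0,1)\to[-P,P]$, the cost
$$f(u)=\max_{0\le x\le1}\Big(xu-\int_0^xg\Big)$$
is convex with slopes in $[0,1]$. Its best responses to $x\in(0,1)$ form the interval $[g(x-),g(x+)]$. A linear cost $zu$ corresponds to a step from $-P$ to $P$ at $z$.

A *probe* is a period with curve $g(x)=\delta x$, where $\delta>0$. Suppose an optimal schedule has increment $\delta\theta$ at a probe, with $\epsilon<\theta<1-\epsilon$. Then every optimal multiplier equals $\theta$ there, and every $\epsilon$-accurate increment $u$ satisfies
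$$|u/\delta-\theta|\le\epsilon.\tag{5}$$

### A. Proof of Theorem 3

#### 1) Finding the blocks

The blocks partition $[1,n]$. In Step 1, each test starts in the previous block by (4), or at time $0$. It ends in the current block by Proposition 1(a).

In Step 3 with $\alpha<\beta$, only walks $j\le q$ need testing, and they restart at $\alpha$. If $h=n$, they stop at $n$. Otherwise they stop at $\tau_h(j)\le\tau_{h+1}(j)$, which is no later than the end of the next block.

Each block thus causes $O(K)$ scans of itself and its neighbours. The total is $O(TK)$ operations with $O(1)$ words.

#### 2) Finding the cells in a block

Let $\alpha<\beta$; the other case is symmetric. Define
$$c(j)=\alpha+\#\{s\in(\alpha,\beta]:q_s\ge j\}.$$
By Proposition 1(c), cell $i$ occupies exactly $(c(i+1),c(i)]$ within $(\alpha,\beta]$. Also $c(j)=\alpha$ for $j>q$, and $c(j)=\beta$ for $j\le q'$.

For $q'<j\le q$, walk $j$ is low at $c(j)$ and high at every period of the nonempty interval $(c(j),\beta]$. Hence $c(j)$ is its last low mark up to $\beta$.

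*Correctness of Scan.* We claim that $\mathrm{Scan}(j,a,b)$ returns $c(j)$ whenever $b\ge c(j)$ and $a=c(j')$ for some $j'>j$. Only the case $q'<j\le q$ needs an argument. Either $a=\alpha$, or $a$ is a low mark of walk $j'$. In both cases $w_a(j)=0$ by (M), so Scan reproduces the true walk. Since $a\le c(j)\le\min\{b,\beta\}$, it returns $c(j)$.

*Correctness of Visit.* If $\mathrm{Visit}(i,k)$ is entered with $a=c(i+2^k)$ and $b=c(i)$, it reports the cells of $(a,b]$ in order and ends with $a=c(i)$. We prove this by induction on $k$. The immediate returns are clear.

Step 3 computes $c(i+2^{k-1})$, and its recursive call leaves $a$ at that value. Put $\ell=c(i)-c(i+2^k)$. Then $a+2^d\ge c(i+2^k)+\ell=c(i)$, so Step 4 recovers $c(i)$, and its call completes the interval. The root call has the required entry values.

*Time.* Since $2^d<2\ell$, the scans of a call with $\ell\ge1$ cost $O(\ell)$. Calls with $\ell=0$ are charged to their parents. Calls at the same depth have disjoint intervals, so the total is $O(K(\beta-\alpha))$.

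*Memory.* The binary digits of $i$, together with $k$, determine the path from the root and hence all return addresses. The only other stacked data are the integers $d$. There are at most $K$ of them, they lie in $[0,\lceil\log n\rceil]$, and they do not increase from parent to child.

Keep the top value in a register and code the differences in unary, as in [11]. Pushing $d$ above $d_0$ appends a one followed by $d_0-d$ zeros to a bit string. Popping removes this suffix and restores $d_0$. The string has at most $K+\lceil\log n\rceil$ bits. A push or pop takes $O(1+d_0)$ operations, which is charged to the $O(\ell)$ cost of the parent.

#### 3) Recovering the controls of a run

Consider a run with cell $q$ that ends at time $b$. Its end states are known once the next cell has been reported. Let $[\underline e_s,\overline e_s]$ be $[0,E_s]$ for $s<b$, and the single prescribed state for $s=b$.

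A *valid path* stays in these intervals and has increments in $[r_s(x_q),r_s(x_{q+1})]$. One exists by Proposition 2. We output one in alternating upward and downward phases.

An upward phase starts at a time $a<b$ and a state $e$ from which some valid path $y$ exists. Put
$$\lambda_s=\sum_{a<v\le s}r_v(x_q),\qquad \mu_s=\sum_{a<v\le s}r_v(x_{q+1}).$$
Call $s>a$ *blocking* if $e+\mu_s\ge\overline e_s$. Scan forward, maintaining the minimum $\kappa$ of $\overline e_s-\lambda_s$ over the blocking periods seen, and a period $s^*$ that attains it. Initially $\kappa=\infty$. Stop at the first $v$ with $\kappa+\lambda_v\le\underline e_v$. This happens by time $b$, because $b$ is blocking and $\underline e_b=\overline e_b$. Define
$$\gamma_s=\min\{e+\mu_s,\ \kappa+\lambda_s\}.$$
The phase outputs $\gamma$ on $(a,s^*]$ in a second scan. It ends at $\gamma_{s^*}=\overline e_{s^*}$.

To justify this output, note that $y_s\le e+\mu_s$ and that $y_s-\lambda_s$ is nondecreasing. This gives three facts.

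- For $a\le s\le s^*$, we have $y_s-\lambda_s\le y_{s^*}-\lambda_{s^*}\le\kappa$. Hence $y_s\le\gamma_s$, and $\gamma_a=e$.
- For $a<s\le v$, we have $\gamma_s\le\overline e_s$, whether or not $s$ is blocking.
- For $s>v$, we have $\kappa\le\underline e_v-\lambda_v\le y_s-\lambda_s$. Hence $\gamma_s\le y_s$.

Pointwise minima and maxima preserve interval bounds on increments. So $\max\{y,\gamma\}$ is a valid path, and it agrees with $\gamma$ up to $s^*$. The next phase may therefore start at $(s^*,\gamma_{s^*})$.

That phase is the mirror image. Its blocking periods are the $s>s^*$ with $\kappa+\lambda_s\le\underline e_s$. By the stopping rule there are none in $(s^*,v)$, so its output reaches at least time $v$.

Every phase advances by at least one period, and it scans only periods that it or its successor outputs. Each period is thus read $O(1)$ times, using $O(1)$ words. This proves (a).

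#### 4) Lower bound

Take $P=2$, $E=1$, $e_0=0$ and $C=0$. Form $\lfloor T/4\rfloor$ groups of four periods. Each group is a probe with $\delta=1$, followed by the linear costs $zu$, $0$ and $u$, where $z\in[1/4,3/4]$ depends on the group. Leftover periods have cost $u$.

In each group, the increments $(z,-z,1,-1)$ and prices $(z,z,0,1)$ satisfy the optimality conditions. The leftover and terminal periods take increment $0$ and price $1$.

Choose each $z$ from a set of at least $1/(8\epsilon)$ values spaced $3\epsilon$ apart. By (5), the output identifies every $z$. The only evaluations that depend on the instance are those of the costs $zu$, and these can be taken to return $\pm P$. The decision tree is thus binary and has at least $(8\epsilon)^{-\lfloor T/4\rfloor}$ leaves. This proves (b). ∎

### B. Proof of Theorem 4

The upper bound combines forward-backward splitting, as in [12] and [4], with staggered recomputation of checkpoints, as in [13].

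#### 1) Computing one checkpoint

Let $\hat f_t$ be a convex piecewise linear function on $U_t$ with slope $x_j$ on $[r_t(x_j),r_t(x_{j+1})]$ for $0\le j<N$. Its best responses to $x_j$ form exactly that interval. Call (1) with these costs the *grid problem*.

By Proposition 2, $(x_{q_t})$ is an optimal multiplier of the grid problem. The optimal schedules of the grid problem are therefore exactly the conforming schedules.

Suppose that states $e_a$ and $e_b$ can be joined feasibly, and let $a<s<b$. We find a state at time $s$ on a cheapest joining path, using $O(K(b-a))$ operations and $O(1)$ words.

Let $F(e)$ be the least grid cost from $(a,e_a)$ to $(s,e)$, and $G(e)$ the least grid cost from $(s,e)$ to $(b,e_b)$. Let $F_j$ be the value at $s$ of the clipped walk at price $x_j$ started from $(a,e_a)$. Let $G_j$ be the value at $s$ of the backward walk from $(b,e_b)$, which repeatedly subtracts $r_t(x_j)$ and clips to $[0,E_{t-1}]$. Then
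$$\arg\min_e\,(F(e)-x_je)=[F_j,F_{j+1}],\qquad \arg\min_e\,(G(e)+x_je)=[G_{j+1},G_j].$$
Both identities follow by induction on the number of periods. Infimal convolution adds the intervals of minimizers. Restricting a convex function to an interval that meets its domain projects its minimizers onto that interval.

The domains of $F$ and $G$ are $[F_0,F_N]$ and $[G_N,G_0]$. They intersect, so $F_0\le G_0$ and $F_N\ge G_N$. Bisection therefore finds $j$ with $F_j\le G_j$ and $F_{j+1}\ge G_{j+1}$. The point $\max\{F_j,G_{j+1}\}$ lies in both intervals of minimizers, so it minimizes $F+G$.

#### 2) Scheduling the checkpoints

For $0\le k\le m$ and $0\le i\le\lceil n/B^k\rceil$, checkpoint $(k,i)$ is a state at time $\min\{iB^k,n\}$. Each $(k,0)$ is $e_0$, and $(m,1)$ is $e_n=0$.

For $k<m$ and $i\ge1$, compute $(k,i)$ by part 1) from $(k,i-1)$ and its *parent* $(k+1,\lceil i/B\rceil)$. If its time equals the parent's, copy the parent. The cost is $O(K\min\{n,B^{k+1}\})$.

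All checkpoints lie on one optimal schedule of the grid problem. To see this, consider them level by level from the top, and from left to right within a level. Each new checkpoint lies on a cheapest path between two consecutive fixed states, and substituting that path preserves optimality. Level $0$ is thus a conforming schedule.

Compute the checkpoints with $i\le2$ during preprocessing. The costs sum geometrically to $O(TK)$. For $i\ge3$, spread the work for $(k,i)$ evenly over the periods in $((i-3)B^k,(i-2)B^k]$.

The predecessor $(k,i-1)$ is ready when this work starts. So is the parent, with index $p=\lceil i/B\rceil$, because
$$(i-3)B^k\ \ge\ (p-1)B^{k+1}-2B^k\ \ge\ (p-2)B^{k+1}.$$
Each level uses $O(KB)$ operations per period. Checkpoint $(k,i)$ is not needed after period $iB^k+1$, so a level holds at most four checkpoints and one unfinished computation. The states $e_{t-1}$ and $e_t$ are ready in period $t$. This proves (a).

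#### 3) Lower bound

Put
$$M=\Big\lfloor\frac{\log T}{\log(D+3)}\Big\rfloor,\qquad W=\Big\lfloor\frac1{3(M+2)T\epsilon}\Big\rfloor,$$
and assume $M\ge1$. Since $3(M+2)\le T$ and $\epsilon\le T^{-3}$, we have $W\ge2^{\lfloor K/3\rfloor}$.

Take $P=2$, $E=1$, $e_0=0$ and $C=0$. Form $M$ consecutive groups, where group $k$ starts in period $t_k$ and $t_1=1$. It consists of a probe with $\delta=1$ followed by $Dt_k+1$ *demand periods*. Since $t_{k+1}\le(D+3)t_k$, the groups fit in the horizon. Any remaining periods have curve $g\equiv0$.

Demand period $s$ has the constant curve $-3\epsilon z_s$, where $z_s\in\{0,\dots,W-1\}$. The first demand period of group $k$ carries an additional fixed demand $(M+1-k)/(M+2)$. The total demand of the group is
$$A_k=\frac{M+1-k}{M+2}+3\epsilon\sum_{s\in\text{group }k}z_s.$$
The second term is less than $1/(M+2)$, so $1-\epsilon>A_1>\dots>A_M>\epsilon$.

Charging $A_k$ at the probe and then serving the demands is optimal. It is supported by price $A_k$ throughout group $k$ and price $A_M$ afterwards. By (5), the control issued at $t_k$ determines the sum of the $z_s$ in group $k$. At that moment the controller has made at most $Dt_k$ reads since preprocessing, so some demand period of the group is still unread.

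We finish with a standard encoding argument. Let $Z$ be the number of demand periods and $S$ the number of bits retained. Order the demand periods by their first reading after preprocessing, and append the unread ones in time order. Record the retained state and the values $z_s$ in this order, omitting the last value of each group.

A decoder can simulate the controller from this record. By the time it needs an omitted value, it knows the group's sum and all the other terms. The record therefore determines the instance, and $2^SW^{Z-M}\ge W^Z$. Hence $S\ge M\log W$, which proves (b). ∎

### C. Proof of Theorem 5

#### 1) The common instance

Let $\nu=H/3$, $P=1$, $E=8\nu$, $e_0=4\nu$ and $C(e)=\max\{0,\,3\nu+1-e\}$. The periods are as follows.

- Periods $1,\dots,2\nu$ are probes with $\delta=\epsilon/(2\nu)$.
- The next $\nu$ periods have *data curves* $g_1,\dots,g_\nu$.
- All later periods have curve $g\equiv-1$.

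For $1\le t<2\nu$, the window contains the remaining probes, all data periods, and $t-1$ later periods.

Suppose that the increments applied so far lie in $(0,\delta)$. For $\theta\in(0,1)$, let $\rho(\theta)$ be their sum plus $(2\nu-t+1)\delta\theta$, so that $0<\rho(\theta)<\epsilon$. Suppose also that the data periods have best responses $v_i$ to $\theta$ with
$$\sum_iv_i+\rho(\theta)=t-\nu.\tag{6}$$
Then following the price $\theta$ ends the window at SoC $3\nu+1$, which is the terminal best response. The SoC stays in $[0,E]$ throughout. Hence the constant $\theta$ is an optimal multiplier of the window.

In both parts below, $\theta\in(\epsilon,1-\epsilon)$. So (5) applies, and the next applied increment again lies in $(0,\delta)$.

#### 2) Proof of (a)

An adversary answers evaluations from continuous data curves. It modifies the curves over time without changing any earlier answer. Write $\Phi=\sum_ig_i$, and for $1\le t<2\nu$ let
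$$J_t=\Big[\frac{t-1/2}{2\nu},\frac{t+1/2}{2\nu}\Big].$$
Initially $g_i(x)=2x-1$. The curves are only ever changed in the interiors of the $J_t$. Thus $\Phi=t-\nu\pm\frac12$ at the ends of $J_t$, and (6) has a solution in $J_t\subset(\epsilon,1-\epsilon)$.

For each $t$, the adversary maintains an interval $I_t\subseteq J_t$, initially $J_t$, with three properties:

1. Every $g_i$ has slope $2$ on $I_t$.
2. $\Phi=t-\nu$ at the midpoint of $I_t$.
3. Fewer than $\nu/2$ evaluations of data curves lie in the interior of $I_t$.

When an answered evaluation brings the count to $\nu/2$, the adversary *shrinks* $I_t$. Let $\ell=|I_t|$. One of the two middle quarters of $I_t$, say $I'$, has at most $\nu/4$ evaluations in its interior. Choose $\nu/2$ curves that have not been evaluated in the interior of $I_t$. On $I'$, shift them by $-\ell/2$ if $I'$ is the upper middle quarter, and by $+\ell/2$ otherwise. Join them linearly to their unchanged values at the ends of $I_t$.

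The curves remain nondecreasing, because each rose by at least $\ell/2$ across either gap between $I'$ and an end of $I_t$. At the midpoint of $I'$, the sum $\Phi$ differed from $t-\nu$ by $\pm\nu\ell/4$, and the shifts cancel this exactly. So $I'$ has properties 1–3 and becomes the new $I_t$. Every shrink requires at least $\nu/4$ new evaluations in the interior of $J_t$.

When the controller has finished, fix $t$ and suppose that $\ell=|I_t|>16\epsilon$. By property 3, the shift can be made once more toward either middle quarter without changing any answer. This gives two instances on which the controller outputs the same controls.

In each instance, $\Phi$ has slope $2\nu$ on the chosen quarter, so (6) has a solution within $\epsilon$ of that quarter's midpoint. By (5), $u_t/\delta$ is within $2\epsilon$ of both midpoints. But these are $\ell/4>4\epsilon$ apart, a contradiction.

Every $I_t$ has therefore been shrunk at least $\log_4(1/(32\nu\epsilon))$ times. The interiors of the $J_t$ are disjoint, so the number of evaluations is at least
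$$(2\nu-1)\,\frac\nu4\,\log_4\frac1{32\nu\epsilon}.$$
Since $\epsilon\le H^{-2}$, this is $\Omega(H^2K)$, which proves (a).

#### 3) Proof of (b)

We reduce from sorting, as is done for sliding-window order statistics in [15]. Beame [14] proved the following: any branching program that lists the values occurring exactly once among $\nu$ integers from $\{1,\dots,\nu\}$, reading one whole integer per step, has time-space product $\Omega(\nu^2)$. Here space is the logarithm of the number of nodes.

Given such integers $z_1,\dots,z_\nu$, let data period $i$ have the linear cost $z_iu/(\nu+1)$. In period $t$, put $k=\lceil t/2\rceil$ and $\theta=z_{(k)}/(\nu+1)$, where $z_{(k)}$ is the $k$th smallest input.

In sorted order, give the first $k-1$ data periods increment $1$ and the last $\nu-k$ increment $-1$. Give the $k$th period the increment $t-2k+1-\rho(\theta)$, which lies in $[-1,1]$. These are best responses to $\theta$, and they satisfy (6).

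By (5), rounding $(\nu+1)u_t/\delta$ gives $z_{(k)}$. The controls of periods $1,3,\dots,2\nu-1$ thus list the inputs in sorted order, and $O(\log\nu)$ further bits suffice to output those that occur once.

If the controller takes more than $\nu^2$ operations in total, the claim already holds. Otherwise its states, together with a step counter, form a branching program of space $O(S)$. Beame's theorem then gives $\Omega(\nu^2/S)$ operations in total, which is $\Omega(H/S)$ per period. ∎
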